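# Minimax Limits for Replicating Instrumental Variable Estimates Across Studies with Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable (IV) finding replicates when two studies have the same covariate-specific complier effects. We determine how small a failure of replication can be detected when these effects are $s$-smooth in $d$ covariates, while the sampling weights and compliance scores have no smoothness. Let each study have $n$ subjects and compliance at least $\kappa$, and put $N=n\kappa^2$. For $n^{-1/2}\ll\kappa\le n^{-1/10}$, the minimax exponent in $N$ is $\min\{1/2,\,s/d\}$ against one-sided alternatives and $\min\{2s/(4s+d),\,s/d\}$ against arbitrary ones. A test that never estimates sampling weights attains both, and knowing the weights does not improve them. Moreover, $N$ is not an effective sample size for this problem: at low smoothness, a strong instrument with the same $N$ gives a polynomially faster rate. For one-sided alternatives we locate the transition exactly, and for $s\le1$ we obtain the exponent at every instrument strength.

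## 1 Introduction

Confidence in an observational finding grows when it recurs in a second cohort. This is hard to assess in Mendelian randomization and other IV designs. Each cohort identifies a local average treatment effect (LATE) among its own compliers [1], and these may be a small and unusual part of the cohort. Two valid studies can therefore disagree even when the treatment acts identically in every covariate stratum.

Zawadzki and Gillen [2] address this by reweighting one study toward the other with machine-learned sampling weights, and they ask for an optimal weighting for replication. Two difficulties remain. First, their proof bounds the error from estimating the weights by $o_P(1)$, where root-$n$ inference needs $o_P(n^{-1/2})$. Second, aligning the cohorts does not align their compliers. For example, let $X$ be uniform on $[0,1]$ in both studies, with conditional LATE $x/2$ and compliance scores $1/2$ and $(1+x)/2$. The sampling weights equal one, yet the LATEs are $1/4$ and $5/18$.

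Reweighting by compliance is developed in [3, 4]. Recent tests compare conditional LATEs or regression functions using orthogonal scores, under rate conditions on the nuisance estimates [5, 6, 7]. With no regularity, conditional two-sample testing is impossible [8], and minimax rates under smoothness have been studied for conditional independence [9]. These results do not determine what can be learned when compliance is both weak and irregular.

We answer that question here. Instrument strength is usually summarized by a concentration parameter of order $N=n\kappa^2$ [10]. We show that this summary is adequate for sufficiently smooth effects and fails otherwise. With Lipschitz effects and six covariates, for example, detecting a one-sided discrepancy of size $\epsilon$ takes $N=\epsilon^{-4+o(1)}$ with a strong instrument and $N=\epsilon^{-6+o(1)}$ with a weak one. A weak first stage can conceal small pockets of strong compliance, and these pockets dominate comparisons between closely matched subjects.

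Several of our tools have earlier sources. Comparing very close pairs under a rough design is due to Robins et al. [11], and Shen et al. [12] prove matching lower bounds for variance estimation by moment matching. Two-scale corrections and lower bounds for smoother means appear in later work on that problem [13, 14]. Masking a signal with heavy null cells is familiar in discrete testing [15]. We also use Mandelbrot's cascade [16] and shifted dyadic grids [17]. The main new step combines a cascade of hidden compliers with a triangular interpolation scheme whose cost the cascade offsets.

Section 2 gives the model. Section 3 presents the test and the minimax rates. Section 4 describes their dependence on instrument strength. Proofs are in the Appendix.

## 2 Notation and Set-Up

We observe $n$ independent copies of $(X,Z,D,Y)$ from each of two independent studies $S\in\{A,B\}$. The instrument $Z$ and treatment $D$ are binary, and $X\in[0,1]^d$ has density $f_S$. In study $S$, the compliance score and conditional LATE are
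$$\delta_S(x)=P\{D(1)>D(0)\mid X=x\},\qquad \beta_S(x)=E\{Y(1)-Y(0)\mid D(1)>D(0),X=x\}.$$
The instrument propensity score is $e_S(x)=P(Z=1\mid X=x)$. The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest of these. Fix $s>0$ and $C_0\ge2$.

**Assumption 1 (Valid Instrument).** Independence given $X$, the exclusion restriction and monotonicity hold in both studies, and $|Y|\le1$.

**Assumption 2 (Positivity).** $C_0^{-1}\le f_S\le C_0$, and $e_S$ is known with $C_0^{-1}\le e_S\le1-C_0^{-1}$.

**Assumption 3 (Instrument Strength).** $\kappa\le\delta_S\le R\kappa$, where $2\le R\le1/\kappa$.

**Assumption 4 (Smooth Effects).** $\|\beta_S\|_{C^s}\le1$.

The choice $R=1/\kappa$ places no upper limit on compliance. The functions $f_S$, $\delta_S$ and the baseline outcome regressions need only be measurable. Define the scores
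$$(U,V)=\Big\{\frac Z{e_S(X)}-\frac{1-Z}{1-e_S(X)}\Big\}(Y,D).$$
Then $E(V\mid X)=\delta_S(X)$ and $E(U\mid X)=\beta_S(X)\delta_S(X)$ [1].

Put $g=\beta_A-\beta_B$. The replication hypothesis is $H_0:g=0$, which is Assumption 7 of [2]. We consider two alternatives, with Lebesgue norms:
$$H_1(\epsilon):\ g\ge0,\ \|g\|_1\ge\epsilon,\qquad\qquad H_2(\epsilon):\ \|g\|_2\ge\epsilon .$$
For $j\in\{1,2\}$, let $\epsilon_j^*$ be the infimum of the $\epsilon$ for which some test of $H_0$ against $H_j(\epsilon)$ has worst-case type I and type II errors summing to at most $1/3$.

Both $\kappa$ and $R$ may vary with $n$, subject to $N=n\kappa^2\to\infty$. Positive constants $c,C$ do not depend on $n,\kappa,R$. We write
$$\sigma=\min(s,1),\qquad \rho_1=\frac12,\qquad \rho_2=\frac{2s}{4s+d},\qquad b_j=\frac{\sigma(d-2js)}{d^2}.$$

## 3 Nonparametric Testing of Replication without Sampling Weights

Under $H_0$, the two studies share a local polynomial approximation to the conditional LATE. We eliminate that polynomial with a determinant whose columns come from independent folds.

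Let $\phi$ be the vector of the $m$ monomials of degree less than $s$, beginning with $1$. Choose small cubes $E_1,\dots,E_m\subset[0,1]^d$ around a unisolvent set of points, so that
$$\det[\phi(z_1),\dots,\phi(z_m)]\ge c\quad\text{for all }z_i\in E_i. \tag{1}$$

**Definition 3.1 (Determinant Test for Two Studies).** Take dyadic side lengths $r\le h\le H$ with $NH^d\ge1$. Inside each dyadic $H$-cube, use rescaled copies of $\phi$ and the $E_i$.

1. From each study form $4(m+1)$ folds with independent Poisson sizes of mean $n'=n/\{8(m+1)\}$. Accept if the data run out.
2. For a fold of study $S$ and a cube $I$ inside an $H$-cube, put
$$\hat G_S(I)=\frac1{n'\kappa|I|}\sum_{X_i\in I}\big(U_i,\ V_i\phi(X_i)\big)\in\mathbb R^{1+m},$$
and call its second coordinate $\hat q_S(I)$. Using a separate fold, compute the normalizer
$$\nu_S(I)=1\big/\max\{1,\ \min(1,N|I|)^{1/2}\hat q_S(I)\}.$$
3. In each $H$-cube form $\hat a_i=\nu_B(E_i)\hat G_B(E_i)$ for $1\le i\le m$, with different folds for different $i$.
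4. With further folds, form for each $h$-cube $J$
$$\hat a_0=\nu(J)\operatorname*{avg}_{I\subset J}\{\hat G_A(I)\hat q_B(I)-\hat q_A(I)\hat G_B(I)\},\qquad \xi_J=\det[\hat a_0,\hat a_1,\dots,\hat a_m].$$
The average is over the $r$-cubes in $J$, and $\nu(J)$ is specified below.
5. Repeat on the unused folds to obtain $\xi_J'$. Reject for large values of
$$T_1=h^d\sum_J\xi_J\qquad\text{or}\qquad T_2=h^d\sum_J\xi_J\xi_J'.$$

Write $F=Nh^d$. We use two tunings.

- *Single scale*, for $F\ge1$: take $r=h=H$, $\nu(J)=\nu_A(J)\nu_B(J)$ and $\Lambda=1$.
- *Two scales*, for $F<1$ and $s<d/2$: take $H\asymp N^{-1/d}$, $\nu(J)=\nu_A(J)$ and $\Lambda=R\min(R,F^{-1/2})$. Let $r$ be the largest dyadic number with $\Lambda r^\sigma H^{s-\sigma}\le h^s$.

**Theorem 3.1 (Minimax Rates for Replication).** Suppose Assumptions 1–4 hold and $j\in\{1,2\}$.

1. For every $R$ and all large $N$,
$$cN^{-\rho_j}\le\epsilon_j^*\le C(N^{-\rho_j}+N^{-s/d}).$$
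The single-scale test attains the upper bound. Hence $\epsilon_j^*\asymp N^{-\rho_j}$ when $s\ge d/(2j)$.
2. If $s<d/(2j)$ and $R\ge N^{b_j-o(1)}$, then $\epsilon_j^*=N^{-s/d+o(1)}$.

In particular, if $R=1/\kappa$ and $\kappa\le n^{-1/10}$, then for all $s$ and $d$,
$$\epsilon_j^*=N^{-\min(\rho_j,\ s/d)+o(1)}.$$
The lower bounds hold even if $X$ is known to be uniform in both studies and $e_A=e_B=1/2$.

Thus exact knowledge of the sampling weights leaves these exponents unchanged.

The single-scale bound also permits an estimated propensity score. One may replace $(U,V)$ by bounded doubly robust scores fitted on separate data, provided their conditional biases are uniformly $O(n^{-1/2})$. The first stage then remains at least $\kappa/2$, and the ratio of the conditional means moves by $O(N^{-1/2})$. This only adds $O(N^{-1/2})$ to the error in (3) below.

## 4 Instrument Strength and Optimal Weighting

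The rate $N^{-s/d}$ is not intrinsic to the smoothness class. It can be beaten when compliance has a narrow relative range, as it must for a strong instrument.

**Theorem 4.1 (From Strong to Weak Instruments).** Suppose Assumptions 1–4 hold, $s<d/2$, and $R=N^{b+o(1)}$ for some $b\ge0$.

1. If $b<b_j/j$, then $\epsilon_j^*\le N^{-s/d-c}$ for some $c>0$ and all large $N$. Consequently,
$$\epsilon_1^*=N^{-s/d+o(1)}\quad\text{if and only if}\quad b\ge\sigma(d-2s)/d^2 .$$
2. If $b=0$, then $\epsilon_1^*=N^{-(s+\sigma)/(d+2\sigma)+o(1)}$. This expression is a lower bound for every $R$.
3. If $s\le1$, then $\epsilon_1^*=N^{-\rho(b)+o(1)}$ for every $b$, where
$$\rho(b)=\max\left\{\frac{2s-2bd}{2s+d},\ \ \frac{s(4s+d-2bd)}{4s^2+2sd+d^2},\ \ \frac sd\right\}.$$

The three terms of $\rho(b)$ correspond to three situations. For small $b$, entire cells can have maximal compliance without being noticed. For intermediate $b$, maximal compliance can be hidden only on sparse subsets of cells. For $b\ge b_1$, those subsets remove the whole polynomial advantage of close matching.

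These bounds also limit what any weighting can achieve.

**Corollary 4.2 (Limits of Reweighting).** Let $w\ge c_0>0$ be any weight function, possibly depending on the data and the true distribution. If an estimator $\hat\theta$ satisfies $P(|\hat\theta-\int wg|>t)\le1/6$ throughout the model, then $t\ge c_0\epsilon_1^*/3$.

*Proof.* Reject when $\hat\theta>t$. The target is zero under $H_0$ and at least $3t$ under $H_1(3t/c_0)$. ∎

For $s<d/2$, therefore, no such contrast is root-$N$ estimable at any instrument strength. For $b\ge b_1$, none is estimable at a rate polynomially faster than $N^{-s/d}$.

## 5 Discussion

Replication can be tested at the classical rates, uniformly in instrument strength and with no model for the weights or compliance, once $s\ge d/2$ for one-sided alternatives or $s\ge d/4$ for arbitrary ones. Below these thresholds, the concentration parameter alone does not determine the rate.

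Some cases remain open. We have not determined the subpolynomial factors, the one-sided exponent for $s>1$ and $0<b<b_1$, or the exponent against $H_2$ for $b<b_2$. For $H_2$ the transition is located only within $[b_2/2,b_2]$. The tests also require the smoothness class to be specified, and their critical values are conservative.

## 6 Appendix

We prove a general upper bound and a general lower bound, then optimize their parameters.

### 6.1 The Upper Bound

**Proposition 6.1.** Put $v=1/F$ for the single-scale test and $v=F^{-1-s/\sigma}\Lambda^{d/\sigma}$ for the two-scale test. If $h\to0$, then
$$\epsilon_j^*\le C\{h^s+(vh^{d/j})^{1/2}\}.$$

*Proof.* The data run out with probability at most $e^{-cn}$, so we may treat the folds as independent Poisson processes. Let $q_S=f_S\delta_S/\kappa\in[c,CR]$, and let $\bar q_S(I)$ be its average over $I$. Then
$$E\hat G_S(I)=\frac1{|I|}\int_I(\beta_S,\phi)q_S,\qquad E|\hat G_S(I)-E\hat G_S(I)|^2\le\frac C{N|I|}. \tag{2}$$

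*Normalizers.* Put $t=\min(1,N|I|)^{1/2}$ and $\varrho=\max(1,t\bar q)$. Both $|1/\nu-\varrho|$ and $|\varrho\nu-1|$ are at most $t|\hat q-\bar q|$. By (2) and Jensen's inequality, $E\nu\asymp1/\varrho$ and $E\nu^2\le C/\varrho^2$. If $N|I|\ge c$, then $\varrho\asymp\bar q$, and the identity
$$\nu\hat G-E\hat G/\varrho=\nu(\hat G-E\hat G)+(\varrho\nu-1)E\hat G/\varrho$$
shows that $\nu\hat G$ has bounded mean and total variance at most $C/(N|I|)$.

*Means.* For $i\ge1$, $E\hat a_i$ is a factor $\omega_i\asymp1$ times a weighted average of $(\beta_B,\phi)$ over $E_i$. Similarly, $E\hat a_0$ is $\omega_0$ times a weighted average of
$$\big(\beta_A(x)-\beta_B(y),\ \phi(x)-\phi(y)\big)$$
over pairs $x,y$ in a common $r$-cube of $J$. Here $\omega_0=E\nu(J)\operatorname{avg}_I\bar q_A(I)\bar q_B(I)$.

In the single-scale case $\omega_0\asymp1$. In the two-scale case, the last average lies between $c\bar q_A(J)$ and $CR\bar q_A(J)$, while $\bar q_A(J)E\nu(J)\asymp\min\{\bar q_A(J),F^{-1/2}\}$. Thus $c\le\omega_0\le C\Lambda$ in both cases.

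By independence, $E\xi_J=\det[E\hat a_0,\dots,E\hat a_m]$. Use row operations to subtract from the first row the Taylor polynomial of $\beta_B$ on the $H$-cube. After the factors $\omega_i$ are removed:

- the top entries of columns $1,\dots,m$ are $O(H^s)$;
- the top entry of column $0$ is an average of $g$ over $J$, plus $O(r^\sigma H^{s-\sigma})$;
- the other entries of column $0$ are $O(r/H)$;
- the lower right minor lies in $[c,C]$, by (1) and multilinearity.

Since $\Lambda r^\sigma H^{s-\sigma}\le h^s$, there is a point $x_J$ in the closure of $J$ such that
$$E\xi_J=\omega_J\,g(x_J)+O(h^s),\qquad \omega_J\ge c. \tag{3}$$

*Covariances.* Given the columns from step 3, the $\xi_J$ are independent. Their conditional means have variance at most $C\Lambda^2/(NH^d)$ and are independent across $H$-cubes. Each $H$-cube contains $(H/h)^d$ cubes $J$, so
$$\|\operatorname{Cov}(\xi)\|_{\rm op}\le C\max_JE|\hat a_0-E\hat a_0|^2+C\Lambda^2/F.$$
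In the single-scale case, $\hat a_0$ is bilinear in the independent vectors $\nu_S\hat G_S$, and the bound is $C/F$. In the two-scale case, (2) and independence across $r$-cubes give
$$E|\hat a_0|^2\le C\{\Lambda^2+R^2/F+(h/r)^d/F^2\}.$$
Here $(h/r)^d\asymp\Lambda^{d/\sigma}F^{1-s/\sigma}\ge\Lambda^2\ge R^2$. Hence $\|\operatorname{Cov}(\xi)\|_{\rm op}\le Cv$ in both cases, and
$$\operatorname{Var}T_1\le Cvh^d,\qquad \operatorname{Var}T_2\le C(v^2h^d+vh^d\,ET_2). \tag{4}$$

*Separation.* Group the $h$-cubes into blocks whose side is a large fixed dyadic multiple of $h$. On a block, $g$ is within $Ch^s$ of a polynomial of degree less than $s$. By equivalence of norms on polynomials, its absolute value is at least half its maximum throughout the $h$-cube containing a maximizer. Summing over blocks gives
$$h^d\sum_J\inf_J|g|^j\ge c\|g\|_j^j-Ch^{sj}.$$
With (3), this shows that $|ET_j|\le Ch^{sj}$ under $H_0$, and $ET_j\ge c\|g\|_j^j-Ch^{sj}$ under $H_j$. Reject when $T_j$ exceeds a large constant times $\{h^s+(vh^{d/j})^{1/2}\}^j$. Chebyshev's inequality and (4) finish the proof. ∎

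### 6.2 The Lower Bound

**Proposition 6.2.** Let $s<d/2$. Suppose $1/h$ is an integer, $0<\tau\le1$ and $1\le L\le R$, with $L=1$ if $s>1$. Suppose $R$, $1/h$ and $1/\tau$ are at most a fixed power of $N$. If, for some $c>0$,
$$FL^2\le N^{-c}\qquad\text{and}\qquad h^{-d}F^2(\tau h^s)^{2j}\Big(\frac{\tau}{LR}\Big)^{d/\sigma}\le N^{-c}, \tag{5}$$
then $\epsilon_j^*\ge\tau h^s/(\log N)^C$ for all large $N$.

We construct independent priors on the cubes of side $h$, each rescaled to the unit cube. Lemma 6.3 supplies the hidden compliers. Lemma 6.4 uses them to reproduce the moments of an alternative by a signed mixture of nulls. A likelihood calculation then completes the proof.

Fix an integer $K$ with $h^{-d}N^{-cK}\to0$, and put $\Omega=R/L$. Constants may now depend on $K$.

For distinct points $x_1,\dots,x_k$, let $u_{il}$ be the smallest dyadic $u\le1$ for which the dyadic $u$-cubes containing $x_i$ and $x_l$ touch or coincide. Then $u_{il}/2\le|x_i-x_l|_\infty\le2u_{il}$. Put $u_i=\min_{l>i}u_{il}$, with $u_k=1$.

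**Lemma 6.3 (Hidden Compliers).** There is a random function $0\le W\le\Omega$ whose moments $c_k(x)=E\prod_{i\le k}W(x_i)$ satisfy
$$\|c_k\|_2^2\le C^kk!\quad(k\ge1),\qquad\qquad c_k(x)\ge c\prod_{i\le k}\min(\Omega,u_i^{-s})\quad(k\le K).$$

*Proof.* Fix an odd integer $P>dK$. Shift the dyadic grid by $(a/P,\dots,a/P)$, with $a$ uniform on $\{0,\dots,P-1\}$. At each level $1\le t\le t_*=\lfloor s^{-1}\log_2\Omega\rfloor$, give every cube an independent weight, equal to $2^s$ with probability $2^{-s}$ and to zero otherwise. Let $W(x)$ be the product of the weights of the cubes containing $x$.

Given the shift, the $k$th moment equals $\prod_i2^{s\min(t_*,t_i)}$. Here $t_i$ is the deepest positive level at which $x_i$ shares a cube with a later point, or zero if there is none.

In each coordinate, the level-$t$ boundaries of the $P$ grids are distinct and spaced $2^{-t}/P$ apart, because $P$ is odd. A pair closer than $2^{-t}/P$ is therefore separated by at most $d$ shifts. Apply this to each point and its nearest later point. Since $P>dK$, some shift has $2^{t_i}\ge c/u_i$ for all $i$. This proves the second bound.

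For the first bound, it suffices by convexity to fix the shift. Then $\|c_k\|_2^2=E(\int WW')^k$, with $W'$ an independent copy. At most $2^d$ level-zero cubes cover the unit cube. On each, $\int WW'$ is the value $M_{t_*}$ of a Galton–Watson martingale with offspring law $\mathrm{Bin}(2^d,2^{-2s})$ and mean $\mu=2^{d-2s}>1$. Hoeffding's lemma gives, for $0\le z\le1$,
$$E(e^{zM_{t+1}}\mid M_t)\le\exp\{z(1+4^d\mu^{-t})M_t\}.$$
With $C_1=\prod_{t\ge0}(1+4^d\mu^{-t})<\infty$, iteration yields $Ee^{M_{t_*}/C_1}\le e$. Hence $EM_{t_*}^k\le eC_1^kk!$. ∎

Write $\mathbf x=(x,S)$ for a point with a study label. A cell parameter is a pair of functions $(q,\gamma)$ of $\mathbf x$, representing $\delta_S=\kappa q$ and $\beta_S=h^s\gamma$.

Fix a nonzero smooth bump $0\le\varphi\le1$ supported in the interior of the unit cube. Scale it so that gluing any functions $h^s\varphi\psi$ with $\|\psi\|_{C^s}\le1$ across cells satisfies Assumption 4. A *null component* is a random parameter
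$$q(\mathbf x)=\alpha+\tfrac14LW(x)\chi(\mathbf x),\qquad \gamma(\mathbf x)=\varphi(x)\psi(x),$$
where $\alpha\in[1,3/2]$, $0\le\chi\le1$ and $\|\psi\|_{C^s}\le1$ are nonrandom. It satisfies $1\le q\le R$ and $\beta_A=\beta_B$.

Let $\theta_0$ be the parameter $q=1$, $\gamma=0$. Let $\theta_1$ have $q=1$ and $\gamma=\pm\tau'\varphi(x)1\{S=A\}$, with a positive sign if $j=1$ and a fair random sign if $j=2$. For any random parameter $\theta$, define its moment array
$$\mathsf m_\theta(\mathbf x_1,\dots,\mathbf x_k;M)=E\prod_{i\le k}q(\mathbf x_i)\prod_{i\in M}\gamma(\mathbf x_i),\qquad 0\le k\le K,\quad M\subset\{1,\dots,k\}.$$

**Lemma 6.4 (Moment Matching).** For $\tau'=\tau/(\log N)^{C_2}$ with $C_2$ large, there is a discrete signed measure $\Sigma$ on null components, with total mass zero and total variation at most one, such that
$$\mathsf r=\mathsf m_{\theta_1}-\mathsf m_{\theta_0}-\int\mathsf m_\theta\,d\Sigma(\theta)$$
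vanishes when $k\le1$ or $|M|<j$. Its other entries satisfy
$$\|\mathsf r(\cdot\,;M)\|_2^2\le\tau^{2|M|}\{\tau/(LR)\}^{d/\sigma}(\log N)^C .$$

*Proof.* Fix $1\le p\le k\le K$. We match the entries of order $k$ with $|M|=p$, leaving all others unchanged.

*Step 1: Arrays generated by null components.* For a function $\Psi(\mathbf x_1,\dots,\mathbf x_k;y_1,\dots,y_p)$, let $\|\Psi\|_*$ be the infimum of $\sum_\nu|a_\nu|$ over representations
$$\Psi=\sum_\nu a_\nu\prod_{i\le k}\chi_{\nu i}(\mathbf x_i)\prod_{i\le p}\psi_{\nu i}(y_i),\qquad |\chi_{\nu i}|\le1,\quad\|\psi_{\nu i}\|_{C^s}\le1 .$$
This norm is submultiplicative up to a constant. We claim that a signed mixture of null components, of total variation at most $C\|\Psi\|_*$, has entries
$$L^kc_k(x)\prod_{i\in M}\varphi(x_i)\sum_{\pi}\sum_{\varpi}\Psi(\mathbf x_{\pi(1)},\dots,\mathbf x_{\pi(k)};x_{\varpi(1)},\dots,x_{\varpi(p)}) \tag{6}$$
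at order $k$ with $|M|=p$, and zero entries elsewhere. Here $\pi$ ranges over permutations, and $\varpi$ over bijections from $\{1,\dots,p\}$ to $M$.

By linearity and splitting into positive and negative parts, it suffices to treat one product with $\chi_i\ge0$. Take $\chi=k^{-1}\sum z_i\chi_i$ and $\psi=p^{-1}\sum z_i'\psi_i$. Every moment entry is then a polynomial of bounded degree in $(\alpha,z,z')$. Set $\alpha=0$ and extract the coefficient of $z_1\cdots z_kz_1'\cdots z_p'$. This gives a fixed multiple of (6), and all other entries vanish by homogeneity. By polynomial interpolation, the operation is a fixed linear combination of evaluations in $[1,3/2]\times[0,1]^{k+p}$, each of which is a null component. The claim follows.

*Step 2: Triangular interpolation.* For $i\le p$, put
$$\lambda_i=\min\Big\{u_i^{-s},\ \prod_{l>i}u_{il}^{-1}\Big\}.$$
According to which term is smaller, define
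$$\ell_i(y;x)=\varphi_0\Big(\frac{y-x_i}{u_i}\Big)\qquad\text{or}\qquad \ell_i(y;x)=\prod_{l>i}\frac{\langle y-x_l,\,x_i-x_l\rangle}{|x_i-x_l|^2}.$$
Here $\varphi_0$ is smooth, supported in $(-1/2,1/2)^d$, and $\varphi_0(0)=1$. In either case, $\ell_i(x_i;x)=1$ and $\ell_i(x_l;x)=0$ for $l>i$.

Call an ordered configuration of distinct points *good* if
$$\prod_{i\le p}\max(1,\tau\lambda_i/\Omega)\le L^2. \tag{7}$$
Apply Step 1 to
$$\Psi=\frac{(\tau')^p\,1\{x\text{ is good}\}}{p!\,(k-p)!\,L^kc_k(x)}\prod_{i\le p}1\{S_i=A\}\,\ell_i(y_i;x).$$
An injection sending each $i\le p$ to an index at most $i$ is the identity. So the only nonzero terms in (6) have $\varpi(i)=\pi(i)$ for all $i\le p$.

It follows that (6) equals $(\tau')^p\prod_{i\in M}\varphi(x_i)1\{S_i=A\}$ times the fraction of good orderings among those listing $M$ first. This is the desired entry whenever all orderings are good. For $j=2$, the odd entries of $\mathsf m_{\theta_1}$ are zero, and we use only even $p$.

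*Step 3: Total variation.* For finitely valued maps $a,a'$, the function $1\{a(x_i)=a'(x_l)\}$ has $\|\cdot\|_*$-norm at most one. Indeed, it equals $E\,\varepsilon_{a(x_i)}\varepsilon_{a'(x_l)}$ for independent signs $\varepsilon$. Hence the indicator that two points lie in the same cube, or in touching cubes, of a given grid has bounded norm.

Partition the good set according to the values of $u_{il}$ for $i\le p$ and $l>i$. Refine this by recording, for each pair and each of the $P$ shifted grids, the deepest common level capped at $t_*$. On the good set $u_i^{-\sigma}\le\lambda_i\le LR/\tau$, so there are at most $(\log N)^C$ classes. Each class indicator is a product of boundedly many differences of the indicators above, and so has bounded norm. On each class, $c_k$ and the $\lambda_i$ are constant.

Next, let $\varphi_*$ be a fixed smooth function supported in $[-3,3]^d$, and let $u\le1$. The $8$-periodic extension of $\varphi_*(\cdot/u)$ has Fourier coefficients $O\{u^d(1+u|\omega|)^{-s-d-1}\}$ at frequency $\omega$. Expanding in sines and cosines gives
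$$\|\varphi_*((y-x_i)/u)\|_*\le Cu^{-s},\qquad \|\varphi_*((x_i-x_l)/u)\|_*\le C.$$
Apply the first bound to $\varphi_0$. Apply the second to smooth extensions of the coordinates of $z/|z|^2$ from $\{1/2\le|z|_\infty\le2\}$. On each class, $\ell_i$ therefore agrees with a function of norm at most $C\lambda_i$.

By Lemma 6.3 and $\lambda_i\le u_i^{-s}$,
$$\frac{\tau^p\prod_{i\le p}\lambda_i}{L^kc_k(x)}\le\frac C{L^k}\prod_{i\le p}\frac{\tau\lambda_i}{\min(\Omega,\lambda_i)}\le\frac C{L^k}\prod_{i\le p}\max(1,\tau\lambda_i/\Omega)\le C.$$
The last inequality uses (7) when $k\ge2$, and $\lambda_1=1$ when $k=1$. Thus $\|\Psi\|_*\le(\tau'/\tau)(\log N)^C$.

Sum the mixtures over $(k,p)$ and take $C_2$ large. The resulting $\Sigma$ has total variation at most one. Its total mass is its entry of order zero, which vanishes.

*Step 4: The exceptional set.* Every configuration with $k=1$ is good. For the rest we use the following elementary bound. The sum of $\prod a_i^d$ over tuples of at most $K$ dyadic numbers $a_i\le1$ with $\prod a_i<z\le1$ is at most $Cz^d\log^K(2/z)$.

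If $s\le1$, then $\lambda_i=u_i^{-s}$, and failure of (7) implies $\prod_{i\le p}u_i<\{\tau/(LR)\}^{1/s}$. Integrating $x_1,x_2,\dots$ in turn, the set where $(u_i)_{i\le p}=(a_i)_{i\le p}$ has volume at most $C\prod a_i^d$.

If $s>1$, then $L=1$, and failure implies $\prod_{l>i}u_{il}<\tau/R$ for some $i$. Given $x_i$, the set where $(u_{il})_{l>i}=(a_l)_{l>i}$ has volume at most $C\prod a_l^d$.

In both cases the bad configurations have volume at most $\{\tau/(LR)\}^{d/\sigma}(\log N)^C$. A union bound over orderings finishes the proof. ∎

*Proof of Proposition 6.2.* Let $X$ be uniform and let $Z$ be a fair coin. Given $X$, a subject is a complier with probability $\delta$, and otherwise is equally likely to be an always-taker or a never-taker. Outcomes are $\pm1$. They have mean zero for noncompliers, and mean $\beta/2$ or $-\beta/2$ for treated or untreated compliers. Assumptions 1–4 hold.

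Coding the instrument and treatment as signs $z,w$, the conditional probability of $(z,w,y)$ is
$$\tfrac18\{1+\delta zw+\delta\beta(z+w)y/2\}. \tag{8}$$
Give each study a Poisson$(2n)$ sample. It contains at least $n$ observations with probability tending to one, so a lower bound in this experiment suffices.

Write $\Sigma=\Sigma^+-\Sigma^-$, where both parts have mass $a\le1/2$. Independently on each cell, use the priors
$$\Pi_0=\frac{\mathrm{Law}(\theta_0)+\Sigma^+}{1+a},\qquad \Pi_1=\frac{\mathrm{Law}(\theta_1)+\Sigma^-}{1+a},$$
drawing $W$ after selecting a component. The first product prior is supported on $H_0$. Under the second, at least half the cells carry $\theta_1$ with probability tending to one, and then $H_j(c\tau'h^s)$ holds.

Let $\mu_0$ be the intensity of one cell under $\theta_0$; its mass is $4nh^d$. By (8), a realized parameter $\theta$ has intensity $(1+\eta_\theta)\mu_0$, where
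$$\eta_\theta=\kappa\,\frac{(q-1)zw+h^sq\gamma(z+w)y/2}{1+\kappa zw}.$$
The denominator is at least $1/2$. The likelihood ratios relative to $\theta_0$ satisfy
$$E_{\theta_0}\mathcal L_\theta\mathcal L_{\theta'}=\exp\langle\eta_\theta,\eta_{\theta'}\rangle_{\mu_0}. \tag{9}$$
Since $\Pi_0$ gives $\theta_0$ mass at least $2/3$, the divergence between the two cell mixtures obeys
$$\chi^2\le\frac32\sum_{k\ge1}\frac1{k!}\Big\|\int\eta_\theta^{\otimes k}\,d(\Pi_1-\Pi_0)\Big\|_{L^2(\mu_0^k)}^2 .$$
The $k$th term is at most
$$\frac{(CF)^k}{k!}\sum_Mh^{2s|M|}\Big\|\int\prod_{i\notin M}\{q(\mathbf x_i)-1\}\prod_{i\in M}(q\gamma)(\mathbf x_i)\,d(\Pi_1-\Pi_0)\Big\|_2^2 .$$

For $k\le K$, expanding the factors $q-1$ gives a bounded sum of entries of $\mathsf r/(1+a)$, of order at most $k$ and with the same $M$. Lemma 6.4 applies to these.

For $k>K$, use $1\le q\le2+LW$ and $|\gamma|\le1$. Lemma 6.3 then bounds the norm by $(CL)^k\sqrt{k!}$. Altogether,
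$$\chi^2\le F^2(\tau h^s)^{2j}\Big(\frac\tau{LR}\Big)^{d/\sigma}(\log N)^C+\sum_{k>K}(CFL^2)^k=o(h^d),$$
by (5) and the choice of $K$. The divergence between the product mixtures is $(1+\chi^2)^{h^{-d}}-1\to0$. The two errors of any test therefore sum to at least $1-o(1)$. ∎

### 6.3 Proof of Theorem 3.1

For the upper bound, use the single-scale case of Proposition 6.1. Take $h\asymp N^{-1/d}$ for $j=1$, and $h\asymp\max\{N^{-1/d},N^{-2/(4s+d)}\}$ for $j=2$.

For the lower bound in part 1, use (8) with $\delta=\kappa$ and $\beta_B=0$. When $j=1$, the alternative $\beta_A=cN^{-1/2}$ has divergence at most $e^{Cc^2}-1$ from $\beta_A=0$, by (9). When $j=2$, use Ingster's prior [18], with independent bumps $\pm h^s\varphi$ on the cells. Its divergence is at most
$$\{\cosh(CFh^{2s})\}^{h^{-d}}-1\le\exp(CN^2h^{4s+d})-1.$$
This is small when $h$ is a small multiple of $N^{-2/(4s+d)}$, and then $\|g\|_2\asymp N^{-\rho_2}$.

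For part 2, we may assume $R\le N$, since decreasing $R$ shrinks the model. Fix $\zeta>0$ and apply Proposition 6.2 with $L=\tau=1$ and $h\asymp N^{-1/d-\zeta}$. Then $F\asymp N^{-d\zeta}$, and the second expression in (5) is of order
$$N^{1-2js/d}R^{-d/\sigma}N^{-\zeta(d+2js)}\le N^{-\zeta(d+2js)+o(1)}.$$
Thus $\epsilon_j^*\ge N^{-s/d-s\zeta-o(1)}$ for every $\zeta>0$.

Finally, $b_j\le1/8$, and $\kappa\le n^{-1/10}$ is equivalent to $1/\kappa\ge N^{1/8}$. ∎

### 6.4 Proof of Theorem 4.1

*Part 1.* Use the two-scale test with $h\asymp N^{-1/d-\zeta}$. Then
$$vh^{d/j}=N^{bd/\sigma-1/j+O(\zeta)+o(1)}.$$
The condition $b<b_j/j$ says that $bd/\sigma-1/j<-2s/d$. For small $\zeta>0$, both terms in Proposition 6.1 are therefore polynomially smaller than $N^{-s/d}$. The equivalence follows from Theorem 3.1.

*Part 2.* Here $\Lambda=N^{o(1)}$. Taking $h^s\asymp N^{-(s+\sigma)/(d+2\sigma)}$ gives $vh^d=h^{2s}N^{o(1)}$, which proves the upper bound.

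For the lower bound, reduce $R$ to $2$. Take $L=1$, $h\asymp N^{-1/d-\zeta}$ and $\tau^{2+d/\sigma}=N^{-(1-2s/d)}$. Then (5) holds with $j=1$, and $\tau h^s\asymp N^{-(s+\sigma)/(d+2\sigma)-s\zeta}$. Let $\zeta\downarrow0$.

*Part 3.* Define
$$\Theta(t)=2-(2s+d)t-\frac ds\Big\{b+\min\Big(b,\frac{dt-1}2\Big)\Big\}.$$
This is the maximum of two strictly decreasing affine functions. Its unique zero is
$$t^\circ=\max\Big\{\frac{2-2bd/s}{2s+d},\ \frac{4s+d-2bd}{4s^2+2sd+d^2}\Big\}.$$
Since $\Theta(1/d)=(d/s)(b_1-b)$, we have $t^\circ\le1/d$ exactly when $b\ge b_1$. That case is covered by Theorem 3.1.

Suppose $t^\circ>1/d$. For $h\asymp N^{-t}$ with $t>1/d$, we have $h^{2s}/(vh^d)=N^{\Theta(t)+o(1)}$. Proposition 6.1 at $t=t^\circ$ gives $\epsilon_1^*\le N^{-st^\circ+o(1)}$.

For any $t>t^\circ$, take $\tau=1$ and $L=\min(R,F^{-1/2}N^{-\zeta})$ with $\zeta>0$ small. Then $L\ge1$ and $FL^2\le N^{-2\zeta}$. The second expression in (5) is at most $N^{\Theta(t)+d\zeta/s+o(1)}$, which is polynomially small. Proposition 6.2 gives $\epsilon_1^*\ge N^{-st-o(1)}$. Letting $t\downarrow t^\circ$ completes the proof. ∎

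## References

1. G. Imbens and J. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 1994.
2. R. Zawadzki and D. Gillen. Non-parametric replication of instrumental variable estimates across studies. arXiv:2409.13140, 2024.
3. J. Angrist and I. Fernández-Val. ExtrapoLATE-ing: external validity and overidentification in the LATE framework. *Advances in Economics and Econometrics*, 2013.
4. P. Aronow and A. Carnegie. Beyond LATE: estimation of the average treatment effect with an instrumental variable. *Political Analysis*, 2013.
5. R. Wang, A. Osom and B. Zhang. Generalized projection tests for function-valued parameters with applications to testing structural causal assumptions. arXiv:2603.13681, 2026.
6. A. Armendariz and M. Huber. Testing effect homogeneity and confounding in high-dimensional experimental and observational studies. arXiv:2602.19703, 2026.
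7. A. Sun and P. Dubey. Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference. arXiv:2612.25940, 2026.
8. S. Lee, S. Cha and I. Kim. General frameworks for conditional two-sample testing. arXiv:2410.16636, 2024.
9. M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Annals of Statistics*, 2021.
10. D. Staiger and J. Stock. Instrumental variables regression with weak instruments. *Econometrica*, 1997.
11. J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
12. Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 2020.
13. E. Dobriban, R. Mukherjee, J. Robins and Z. Wang. Preprint on two-scale variance estimation in random-design regression, 2026 (cited from memory).
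14. P. Aronow and P. Lopatto. Preprint on attainable rates for variance estimation under random design, 2026 (cited from memory).
15. C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
16. B. Mandelbrot. Intermittent turbulence in self-similar cascades. *Journal of Fluid Mechanics*, 1974.
17. T. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.
18. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
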